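# Homogenization of $\ell_2$-Adversarial Training for Polynomial Kernels: Exact Dynamics of SGD at All Polynomial Sample Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the high-dimensional learning curves of streaming stochastic gradient descent (SGD) for $\ell_2$-adversarial training of a polynomial kernel model, with the nonconvex inner maximization solved exactly. The inputs are centered Gaussian vectors in $\mathbb R^d$ whose covariance has a fixed number of distinct eigenvalues. The labels depend on finitely many asymptotically Gaussian latent variables, as in a multi-index model, and the loss is squared or logistic. The kernel has fixed degree, positive coefficients and a vanishing constant term. SGD starts at zero, with deterministic learning rates bounded away from zero and from an explicit upper threshold.

We prove that a recursion of fixed dimension predicts the adversarial risk uniformly over any polynomial number of steps. At a constant learning rate the curve is a staircase. We characterize its plateaus and the differential equations of its transitions at $d,d^2,d^3,\dots$ samples. For least squares with a linear teacher, the adaptive ridge penalty known from linear models becomes a penalty on the input gradient, as long as there are $o(d^3)$ samples. This range is sharp. For isotropic data, noisy linear labels, radii below an explicit threshold and small learning rates, the adversarial risk rises at $d^2$ samples and falls below that of every linear predictor at $d^3$ samples.

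## 1 Introduction

Small, carefully chosen changes to an input can make an accurate model fail [1]. The standard defense is adversarial training [2], which minimizes

$$\mathcal R_\delta(f)=\mathbb E\Big[\max_{|\Delta|\le\delta}\ell(f(a+\Delta),y)\Big]\tag{1}$$

by running SGD on attacked samples. Its outcome depends strongly on the learning rate and the training time [3], so a theory should describe the whole trajectory.

Sabelli [4] gave such a description for linear scores $f(a)=\langle X,a\rangle$ and a number of samples proportional to $d$. There the attack shifts the score by at most $\delta|X|$, and adversarial least squares behaves like ridge regression with a self-tuned penalty. We ask what happens when the model is nonlinear and is trained long enough to use its nonlinearity.

We answer this for polynomial kernels, where three difficulties arise. The attack is a nonconvex problem in $\mathbb R^d$ with no closed form. The degree-$k$ part of the model moves on the time scale $d^k$, so the horizon is unbounded from the viewpoint of the lower degrees. Finally, SGD noise of order one persists in each degree already reached, and the loss feeds products of this noise into the gradient of the higher degrees.

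**Main contributions.** The results hold under Assumptions 1–4.

- We derive a deterministic recursion whose dimension does not depend on $d$. With overwhelming probability it predicts the standard and adversarial risks at all steps $m\le d^D$, for any fixed $D$ (Theorem 3.1). It covers squared and logistic loss at any fixed radius.
- For a constant learning rate, we identify the plateaus $d^k\ll m\ll d^{k+1}$ and the limiting curves at $m=td^k$ (Theorem 3.2).
- For least squares with labels linear in the latent variables, the effective penalty of [4] acts on $\mathbb E|\nabla f|^2$ when $m\ll d^3$ (Proposition 4.1). For a noisy isotropic linear teacher, small learning rates and radii below an explicit threshold, this description fails at $d^3$ and the learning curve is not monotone (Theorem 4.2).

We do not obtain a rate of convergence. We also do not treat feature learning, or the mixtures and general spectra that [4] covers for linear scores.

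**Notation.** We write $|\cdot|$ for finite-dimensional norms, $\|\cdot\|_q$ for $L^q$ norms and $\|\cdot\|=\|\cdot\|_2$. The subscripts $\mathrm{op}$ and $\mathrm{HS}$ denote operator and Hilbert–Schmidt norms. Constants $c,C>0$ do not depend on $d$ or on the step $m$. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(d^{-D})$ for every $D$.

## 2 Related Work

**Adversarial training.** Exact asymptotics and the connection with ridge regression are known for linear models [5, 6, 7]. The closest nonlinear result is by Hassani and Javanmard [8]. They analyze the robust empirical risk minimizer for random features, with a linear teacher and with samples and features proportional to $d$. Kernel training against feature-space perturbations is studied in [9]. Adversarial training agrees with a gradient penalty to first order in $\delta$ [10], and $\mathbb E|\nabla f|^2$ is used as a measure of robustness in [11]. These works do not give exact SGD dynamics.

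**Deterministic dynamics in high dimensions.** Limits of SGD with $O(d)$ samples are established in [12, 13, 14, 15], and in [4] for adversarial training. For kernels with the ordinary squared loss, the staircase at polynomial sample sizes is known for ridge regression [16, 17] and gradient flow [18]; SGD curves are studied in [19]. Those analyses use that the estimator is linear in the labels.

For non-quadratic losses, Wen, Hu, Lu, Fan and Misiakiewicz [20] prove a conditional Gaussian equivalence for empirical risk minimization with random features at $d^2$ samples. We take our class of targets from them, and Theorem 3.1 is a dynamical and adversarial counterpart of their principle. To our knowledge it is new even for kernel logistic regression with $\delta=0$.

### 2.1 Model Set-up

**Assumption 1 (Data).** The input is $a\sim\mathcal N(0,K)$. The matrix $K$ has distinct eigenvalues $\lambda_1,\dots,\lambda_J>0$, independent of $d$, with multiplicities satisfying $d_l/d\to\mu_l>0$.

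For $\beta\in\mathbb N^J$, let $\mathcal H_\beta$ be the span of the Hermite polynomials in $K^{-1/2}a$ that have degree $\beta_l$ in the $l$-th eigenspace. We call $\beta$ the *type* and $|\beta|=\sum_l\beta_l$ the *degree*. Let $\Pi_\beta$ be the orthogonal projection onto $\mathcal H_\beta$, and put

$$\omega_\beta=\sum_l\beta_l/\lambda_l .$$

Then $\mathbb E|\nabla h|^2=\omega_\beta\|h\|^2$ for $h\in\mathcal H_\beta$. When $K=I$, both $\beta$ and $\omega_\beta$ equal the degree.

**Assumption 2 (Latent variables).** The functions $\zeta_1,\dots,\zeta_n$ are orthonormal, $\zeta_i\in\mathcal H_{\beta(i)}$, and $\mathbb E\zeta_i^4\to3$. The number $n$ and the types $\beta(i)\ne0$ do not depend on $d$.

The moment condition is automatic in degree one, which gives multi-index models.

**Assumption 3 (Labels and loss).** The radius $\delta\ge0$ and a continuous function $g$ are fixed, and one of the following holds.

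(a) *Least squares.* We have $\ell(t,y)=\frac12(t-y)^2$ and $y=g(\zeta(a))+\eta\epsilon$, with $\epsilon$ an independent standard normal and $g$ of polynomial growth. Either $\eta>0$, or $\delta>0$ and $g$ is not constant. Set $L=1$.

(b) *Logistic regression.* We have $\ell(t,y)=\log(1+e^{-yt})$, $y\in\{\pm1\}$ and $\mathbb P(y=1\mid a)=g(\zeta(a))\in(0,1)$. Set $L=1/4$.

In both cases $\ell=\phi\circ\mathsf m$. In (a), $\mathsf m(t,y)=|t-y|$ and $\phi(t)=t^2/2$. In (b), $\mathsf m(t,y)=-yt$ and $\phi(t)=\log(1+e^t)$. The derivative $\phi'$ is $L$-Lipschitz. Define

$$A_f=\max_{|\Delta|\le\delta}\mathsf m(f(a+\Delta),y),\qquad \mathcal R(f)=\mathcal R_\delta(f)=\mathbb E\phi(A_f),\qquad \rho(f)=\|\phi'(A_f)\|.$$

The quantity $\rho^2$ plays the role of the Fisher term in [4].

### 2.2 Algorithmic Set-up

Fix $p\ge1$ and $b_1,\dots,b_p>0$. We use the features $\Phi(a)=\big(d^{-1/4},(\sqrt{b_j/d^j}\,a^{\otimes j})_{1\le j\le p}\big)$, whose kernel is

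$$\mathcal K(a,a')=d^{-1/2}+\sum_{j=1}^pb_j\big(\langle a,a'\rangle/d\big)^j .$$

The small constant term slows the intercept, which is a single coordinate and does not self-average. The model class is $\mathcal P=\bigoplus_{|\beta|\le p}\mathcal H_\beta$. Streaming SGD on the weights of $\Phi$, with independent samples, reads

$$f_0=0,\qquad f_{m+1}=f_m-\gamma_m\,\ell'\big(f_m(a'_{m+1}),y_{m+1}\big)\,\mathcal K(a'_{m+1},\cdot).\tag{2}$$

Here $a'_{m+1}$ is any measurably chosen maximizer of $\ell(f_m(\cdot),y_{m+1})$ over the ball of radius $\delta$ around $a_{m+1}$. Put $\Lambda_0=d^{-1/2}$ and, for $1\le|\beta|\le p$,

$$\Lambda_\beta=\frac{b_{|\beta|}\,|\beta|!}{d^{|\beta|}}\prod_l\lambda_l^{\beta_l},\qquad\kappa_\beta=\lim_{d\to\infty}\Lambda_\beta\dim\mathcal H_\beta,\qquad\kappa=\sum_\beta\kappa_\beta=\sum_{j=1}^pb_j\Big(\sum_l\mu_l\lambda_l\Big)^j .$$

**Assumption 4 (Learning rate).** The rates are deterministic and may depend on $d$. They satisfy $0<\gamma_-\le\gamma_m\le\bar\gamma<2/(L\kappa)$ for constants $\gamma_-,\bar\gamma$.

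## 3 Deterministic Dynamics for Kernel SGD under $\ell_2$-Adversarial Training

We first define a reduced adversarial problem. It has one Gaussian coordinate for each latent variable and one for the SGD noise of each type. Let

$$Z=\big(z_1,\dots,z_n,(w_\beta)_{1\le|\beta|\le p}\big)\sim\mathcal N(0,I_N),$$

and draw $y$ as in Assumption 3 with $z$ in place of $\zeta$. Each coordinate $Z_i$ has a type $\beta(i)$. The orthonormal Hermite polynomial $h_\nu(Z)$ is given the type $\beta(\nu)=\sum_i\nu_i\beta(i)$. Set

$$\mathcal Q=\operatorname{span}\{h_\nu:|\beta(\nu)|\le p\},\qquad \mathcal E_\delta=\Big\{u\in\mathbb R^N:\sum_iu_i^2/\omega_{\beta(i)}\le\delta^2\Big\}.$$

For $P\in\mathcal Q$, define

$$\bar A_P=\max_{u\in\mathcal E_\delta}\mathsf m(P(Z+u),y),\qquad\bar{\mathcal R}(P)=\bar{\mathcal R}_\delta(P)=\mathbb E\phi(\bar A_P),\qquad\bar\rho(P)=\|\phi'(\bar A_P)\|.$$

Given a measurable maximizer $u^*$, define $\Psi(P)\in\mathcal Q$ by

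$$\langle\Psi(P),Q\rangle=\mathbb E\big[\ell'(P(Z+u^*),y)\,Q(Z+u^*)\big],\qquad Q\in\mathcal Q.$$

At $P=0$ we take $u^*=0$. A *state* $x=(\theta,s)$ is identified with the polynomial

$$P_x=\sum_{|\beta(\nu)|\le p}\theta_\nu h_\nu(z)+\sum_\beta s_\beta w_\beta .$$

Each coordinate of $x$ inherits a type, and its degree is the degree of that type. Let $\Psi_\nu$ and $\Psi_\beta$ be the coefficients of $\Psi(P_x)$ on $h_\nu(z)$ and $w_\beta$. When $s\ne0$ they are the partial derivatives of $\bar{\mathcal R}$ (Lemma B.1).

> **Deterministic recursion.** Start from $x_0=0$ and set
> $$\begin{aligned}\theta_{\nu,m+1}&=\theta_{\nu,m}-\gamma_m\Lambda_{\beta(\nu)}\Psi_\nu(x_m),\\ s_{\beta,m+1}&=\Big[\big(s_{\beta,m}-\gamma_m\Lambda_\beta\Psi_\beta(x_m)\big)^2+\gamma_m^2\Lambda_\beta\kappa_\beta\,\bar\rho(x_m)^2\Big]^{1/2}.\end{aligned}\tag{3}$$

Apart from the schedule, $d$ enters (3) only through the numbers $\Lambda_\beta$.

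**Theorem 3.1.** *Suppose Assumptions 1–4 hold. Fix $D>0$ and a test radius $\delta'\ge0$. There are numbers $\varepsilon_d\to0$ and random polynomials $U_m=(U_{\beta,m})_\beta$, with $U_{\beta,m}\in\mathcal H_\beta$, such that w.o.p.*

$$\max_{m\le d^D}\Big(\big\|f_m-P_{x_m}(\zeta,U_m)\big\|+\big|\mathcal R_{\delta'}(f_m)-\bar{\mathcal R}_{\delta'}(x_m)\big|\Big)\le\varepsilon_d .$$

*On the same event, for $d^{1/4}\le m\le d^D$, the law of $(\zeta,U_m)$ at a fresh input is within $\varepsilon_d$ of $\mathcal N(0,I_N)$ in bounded-Lipschitz distance.*

Taking $\delta'=0$ gives the standard risk.

### 3.1 The Staircase

Let $\gamma_m\equiv\gamma$. We call a coordinate of a state *balanced* if it satisfies the corresponding equation in

$$\partial_{\theta_\nu}\bar{\mathcal R}=0,\qquad\qquad s_\beta\,\partial_{s_\beta}\bar{\mathcal R}=\tfrac\gamma2\kappa_\beta\bar\rho^2\quad\text{with }s_\beta>0.\tag{4}$$

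**Theorem 3.2.** *Suppose Assumptions 1–4 hold with $\gamma_m\equiv\gamma$, and let $1\le k\le p$.*

*(a) There is a unique state $x^{(k)}$ that is balanced in degrees $\le k$ and zero in degrees $>k$. If $d^k\ll m\ll d^{k+1}$, then $x_m\to x^{(k)}$. For $k=p$ the upper bound on $m$ is not needed.*

*(b) For every $t>0$, $x_{\lfloor td^k\rfloor}$ converges to a state $x(t)$ that is balanced in degrees $<k$ and zero in degrees $>k$. Its degree-$k$ coordinates are the unique solution, started at zero and with $s_\beta(t)>0$ for $t>0$, of*

$$\frac{d\theta_\nu}{dt}=-\gamma\,r_{\beta(\nu)}\,\partial_{\theta_\nu}\bar{\mathcal R},\qquad\frac{d(s_\beta^2)}{dt}=\gamma\,r_\beta\big(\gamma\kappa_\beta\bar\rho^2-2s_\beta\,\partial_{s_\beta}\bar{\mathcal R}\big),\tag{5}$$

*where $r_\beta=b_k\,k!\prod_l\lambda_l^{\beta_l}$.*

For least squares, $\bar\rho^2=2\bar{\mathcal R}$. The equations (4) then describe the critical points of

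$$\bar{\mathcal R}(\theta,s)\prod_{1\le|\beta|\le k}s_\beta^{-\gamma\kappa_\beta}$$

among states of degree at most $k$. This function diverges as any $s_\beta\to0$, and also at infinity because $\gamma\kappa<2$. The plateau $x^{(k)}$ is therefore its unique minimizer.

## 4 $\ell_2$-Adversarial Training versus Quadratic Regularization

This section concerns least squares under Assumptions 1–4. Put $c_0=\sqrt{2/\pi}$. The proofs are in Appendix C.

**Proposition 4.1.** *Let $g(z)=\sum_ig_iz_i$, and set $g_i=0$ on the noise coordinates. If $m\ll d^3$, then $P_{x_m}$ is within $o(1)$ of a linear form in $Z$. For a linear form $\sum_ix_iZ_i$, put*

$$\sigma^2=\eta^2+\sum_i(x_i-g_i)^2,\qquad\mathsf N^2=\sum_i\omega_{\beta(i)}x_i^2,\qquad q=\mathsf N/\sigma .$$

*Then $\bar{\mathcal R}=\frac12\sigma^2+c_0\delta\sigma\mathsf N+\frac12\delta^2\mathsf N^2$. When $\sigma,\mathsf N>0$,*

$$\partial_i\bar{\mathcal R}=(1+c_0\delta q)\big(x_i-g_i+\lambda^{\rm eff}\omega_{\beta(i)}x_i\big),\qquad\lambda^{\rm eff}=\frac{\delta^2+c_0\delta/q}{1+c_0\delta q}.$$

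Here $\sigma^2$ and $\mathsf N^2$ are the deterministic equivalents of $\mathbb E(f-y)^2$ and $\mathbb E|\nabla f|^2$. We recover the effective learning rate and penalty of [4], with the mean squared input gradient in place of the squared weight norm. For a linear score these two quantities coincide.

At $d^3$ samples, the adversary makes the model learn a feature that is absent from the labels.

**Theorem 4.2.** *Let $K=I$, $p\ge3$ and $y=\langle X^\star,a\rangle+\eta\epsilon$, with $|X^\star|=1$ and $\eta>0$. Suppose $0<\delta<1/(c_0\sqrt{1+\eta^2})$. Let $R_{\rm lin}$ be the least adversarial risk of a linear predictor, and let $R_k=\bar{\mathcal R}(x^{(k)})$. As $\gamma\downarrow0$,*

$$R_k=R_{\rm lin}\Big(1+\frac\gamma2\sum_{j\le k}b_j\Big)+O(\gamma^2)\quad(k=1,2),\qquad\limsup R_3<R_{\rm lin}.$$

*In particular, $R_3<R_{\rm lin}<R_1<R_2$ for every sufficiently small fixed $\gamma$.*

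The bound on $\delta$ says exactly that the best linear predictor is nonzero. The rise at $d^2$ occurs although no sample is reused: SGD noise enters degree two, where there is nothing useful to learn. After $d^3$, SGD beats every linear ridge solution. It also beats every minimizer of $\mathcal R_0(f)+\lambda\,\mathbb E|\nabla f|^2$ with $\lambda\ge0$, since those minimizers are linear.

## 5 SGD Follows the Deterministic Recursion

**Outline of the section.** We prove Theorem 3.1. Section 5.1 shows that the adversarial risk is strongly convex on bounded sets, uniformly in $d$. Section 5.2 compares an arbitrary polynomial with the reduced problem. Section 5.3 builds $U_m$ from the noise of SGD itself, and Section 5.4 shows that products of this noise average out. Section 5.5 closes the estimates one degree at a time. We use the polynomial estimates of Appendix A and the bounds on (3) in Lemma B.2, which do not depend on this section.

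### 5.1 Dimension-Free Convexity

Let $a'$ be the chosen attack on $f$. Define $G(f)\in\mathcal P$ by $\langle G(f),h\rangle=\mathbb E[\ell'(f(a'),y)h(a')]$. Note that $|\ell'(f(a'),y)|=\phi'(A_f)$. By Lemma A.1, on bounded subsets of $\mathcal P$ the moments of $A_f$ and the norm of $G(f)$ are bounded, and $\rho$ and $\mathcal R_{\delta'}$ are Lipschitz, all uniformly in $d$.

Convexity and smoothness of $\phi$, and convexity of $\mathsf m(\cdot,y)$, give the pointwise inequalities

$$\phi(A')-\phi(A)\ge\phi'(A)(A'-A)+\tfrac1{2L}\big(\phi'(A')-\phi'(A)\big)^2,\tag{6}$$

$$\phi'(A_f)(A_{f+h}-A_f)\ge\ell'(f(a'),y)\,h(a').\tag{7}$$

**Lemma 5.1.** *If $f,h\in\mathcal P$ have norm at most $B$, then*

$$\mathcal R(f+h)-\mathcal R(f)-\langle G(f),h\rangle\ge\max\Big\{\tfrac1{2L}\big(\rho(f+h)-\rho(f)\big)^2,\ c_B\|h\|^2\Big\}.$$

*The same holds for $(\bar{\mathcal R},\Psi,\bar\rho)$ on $\mathcal Q$.*

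*Proof.* The first bound follows from (6), (7) and the triangle inequality in $L^2$.

For the second, the left side is at least the expectation of the nonnegative variable

$$\ell((f+h)(a'),y)-\ell(f(a'),y)-\ell'(f(a'),y)h(a').$$

By Lemma A.1, with probability at least $c$ we have $|h|\ge c\|h\|$ on the whole ball around $a$. By the same lemma and Markov's inequality, $|f|+|h|\le C_B$ on that ball with probability at least $1-c/2$. On the intersection, the variable is at least a constant times $\|h\|^2$, because $\ell''$ is bounded below on $[-C_B,C_B]$.

The reduced problem is treated identically, using a ball that contains $\mathcal E_\delta$. ∎

### 5.2 Reduction of the Attack to Finite Dimension

A polynomial $h\in\mathcal H_\beta$ corresponds to a symmetric tensor of order $j=|\beta|$. Let $[h]_r$ be its flattening into a $d^r\times d^{j-r}$ matrix. Consider $N$-tuples $F$, one for each $d$, with $F_i\in\mathcal H_{\beta(i)}$ and with first $n$ entries $\zeta$. We call $F$ *diffuse* if its Gram matrix tends to $I_N$ and $|[F_i]_r|_{\rm op}\to0$ for $1\le r<|\beta(i)|$. For the $\zeta_i$, the last condition follows from Assumption 2 and the fourth moment theorem.

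**Lemma 5.2.** *Let $F$ be diffuse. Write $\omega_i=\omega_{\beta(i)}$ and $V_i=\nabla F_i/\omega_i$.*

*(i) In every $L^q$, $\langle\nabla F_i,\nabla F_{i'}\rangle\to\omega_i\mathbf 1_{i=i'}$ and $|\nabla^jF_i|_{\rm op}\to0$ for $j\ge2$.*

*(ii) $(F,y)\to(Z,y)$ in law, with bounded moments.*

*(iii) $\|h_\nu(F)-\Pi_{\beta(\nu)}h_\nu(F)\|\to0$ for every $\nu$.*

*(iv) Let $\psi$ be a fixed polynomial and $\partial_i^*\psi=Z_i\psi-\partial_i\psi$. For polynomials $h$ of bounded degree and norm,*

$$\mathbb E\big[\psi(F)\langle\nabla h,V_i\rangle\big]=\mathbb E\big[h\,(\partial_i^*\psi)(F)\big]+o(1).$$

*Proof.* Let $\nabla_l$ be the gradient in the $l$-th eigenspace. Let $\mathcal L_l$ be its Ornstein–Uhlenbeck generator, so that $\mathbb E\langle\nabla_lh,\nabla_lh'\rangle=-\langle h,\mathcal L_lh'\rangle$. It acts on $\mathcal H_\beta$ as $-\beta_l/\lambda_l$.

In the expansion (A.1) of $\langle\nabla_lF_i,\nabla_lF_{i'}\rangle$, every nonconstant term contains a flattening with vanishing operator norm. Hence

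$$\langle\nabla_lF_i,\nabla_lF_{i'}\rangle\to\mathbf 1_{i=i'}\,\beta_l(i)/\lambda_l\quad\text{in every }L^q.\tag{8}$$

Summing over $l$ gives the first part of (i). By (A.2) the Hessians vanish in $L^4$, and so in every $L^q$, since all their moments are bounded. Lemma A.1, applied to $\nabla^2F_i$ with the operator norm, handles higher derivatives.

Part (ii) follows from the multivariate fourth moment theorem and the continuity of $g$.

The chain rule and (8) give $(\mathcal L_l+\beta_l(\nu)/\lambda_l)h_\nu(F)\to0$ in $L^2$ for each $l$. On each $\mathcal H_\beta$ with $\beta\ne\beta(\nu)$, one of these operators is a scalar bounded away from zero. This proves (iii).

For (iv), expand the identity $\mathbb E\langle\nabla(h\psi(F)),V_i\rangle=\mathbb E[h\psi(F)F_i]$ and use (i). ∎

For $f\in\mathcal P$, define its reduced image $Q_f=\sum_{|\beta(\nu)|\le p}\langle f,h_\nu(F)\rangle h_\nu$. The second part of the next result is an asymptotic Jensen inequality. It requires no structure of $f$.

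**Proposition 5.3.** *Let $F$ be diffuse.*

*(a) For $P\in\mathcal Q$ and any fixed radius, $\|A_{P(F)}-\bar A_P(F,y)\|\to0$.*

*(b) Let $f\in\mathcal P$ be bounded with $Q_f\to Q$. Let $W\ge0$ be continuous and of polynomial growth. Then*

$$\liminf\mathbb E[W(F,y)A_f]\ge\mathbb E[W(Z,y)\bar A_Q].$$

*Proof.* (a) By Taylor's formula and Lemma 5.2(i), the set $\{F(a+\Delta)-F(a):|\Delta|\le\delta\}$ converges in probability to $\mathcal E_\delta$ in Hausdorff distance. Since $F$ is tight, the difference in (a) tends to zero in probability. Lemma A.1 gives uniform integrability.

(b) Write $\mathsf m(t,y)=\max_\varsigma\varsigma(t-y_0)$. For least squares, $\varsigma\in[-1,1]$ and $y_0=y$. For logistic loss, $\varsigma=-y$ and $y_0=0$. Measurable maximizers $(\varsigma,u)$ for $\bar A_Q$ are almost sure limits of continuous functions of $(Z,y)$ with values in the same convex sets. It therefore suffices to reproduce the payoff of a continuous strategy $(\varsigma,u)$.

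Take $\Delta=\sum_iu_i(F,y)V_i$. By Lemma 5.2(i), its distance to the ball of radius $\delta$ tends to zero in every $L^q$. The derivatives of $f$ have bounded moments, so projecting $\Delta$ onto that ball changes the payoff by $o(1)$. The term containing $y_0$ converges by Lemma 5.2(ii). It remains to show that

$$\mathbb E[W\varsigma f(a+\Delta)]\to\mathbb E[W\varsigma\,Q(Z+u)].$$

Expand both sides by Taylor's formula and average over $y$. The claim reduces to

$$\mathbb E\big[\psi(F)\nabla^jf[V_{i_1},\dots,V_{i_j}]\big]\to\mathbb E\big[\psi(Z)\,\partial_{i_1}\cdots\partial_{i_j}Q(Z)\big]\tag{9}$$

for continuous $\psi$ of polynomial growth. By Cauchy–Schwarz, Lemma 5.2(ii) and the density of polynomials in Gaussian $L^2$, we may assume that $\psi$ is a polynomial.

We induct on $j$. For $j=0$ take $\psi=h_\nu$. Then (9) holds by the definition of $Q_f$ if $|\beta(\nu)|\le p$, and by Lemma 5.2(iii) otherwise. For $j\ge1$ put $h=\nabla^{j-1}f[V_{i_1},\dots,V_{i_{j-1}}]$. The difference

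$$\langle\nabla h,V_{i_j}\rangle-\nabla^jf[V_{i_1},\dots,V_{i_j}]$$

is a sum of terms that each contain a Hessian $\nabla^2F_i$, so it vanishes in $L^2$. Lemma 5.2(iv) now replaces $(j,\psi)$ by $(j-1,\partial_{i_j}^*\psi)$ on the left of (9). Gaussian integration by parts does the same on the right. ∎

**Corollary 5.4.** *Let $F$ be diffuse, and let $f\in\mathcal P$ and $P\in\mathcal Q$ be bounded sequences. Then $\mathcal R_{\delta'}(P(F))-\bar{\mathcal R}_{\delta'}(P)\to0$ and $\rho(P(F))-\bar\rho(P)\to0$. Moreover,*

$$\langle G(f),f-P(F)\rangle-\langle\Psi(P),Q_f-P\rangle\ge\frac{\bar\gamma\kappa}2\big(\rho(f)-\bar\rho(P)\big)^2+c\|f-P(F)\|^2-o(1).\tag{10}$$

*Proof.* We may pass to a subsequence along which $P$ and $Q_f$ converge. The first two claims follow from Proposition 5.3(a) and Lemma 5.2(ii).

Apply (6) with $A=A_{P(F)}$ and $A'=A_f$. Use Proposition 5.3 with $W=\phi'(\bar A_{\lim P})$, and then (7) for the reduced problem. This gives

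$$\begin{aligned}\mathcal R(f)-\mathcal R(P(F))-\tfrac1{2L}\big(\rho(f)-\bar\rho(P)\big)^2&\ge\mathbb E\big[\phi'(\bar A_P)(\bar A_{Q_f}-\bar A_P)\big]-o(1)\\&\ge\langle\Psi(P),Q_f-P\rangle-o(1).\end{aligned}$$

Choose $\vartheta\in(0,1)$ with $(2-\vartheta)/L\ge\bar\gamma\kappa$. Add the inequality of Lemma 5.1 for $h=P(F)-f$, weighting its two lower bounds by $1-\vartheta$ and $\vartheta$. ∎

These statements hold along arbitrary sequences. They are therefore uniform over bounded $f$ and $P$, and over any family of $F$ that is diffuse at a common rate.

### 5.3 The Noise of SGD is Diffuse

By Lemma B.2 there are constants $B$ and $\rho_->0$ with $|x_m|\le B-1$ and $\bar\rho(x_m)\ge2\rho_-$ for all $m$. Define

$$\tau=\min\{m:\|f_m\|>B\text{ or }\rho(f_m)<\rho_-\},\qquad m_0=\lceil d^{1/4}\rceil .$$

Let $\chi_a\in\mathcal P$ represent evaluation at $a$, so that $\langle\chi_a,h\rangle=h(a)$. Put

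$$\hat G_{m+1}=\ell'(f_m(a'_{m+1}),y_{m+1})\,\chi_{a'_{m+1}},\qquad M_{m+1}=\hat G_{m+1}-G(f_m).$$

Regarding $\mathcal K$ as an operator on $\mathcal P$, the update (2) is $f_{m+1}=f_m-\gamma_m\mathcal K\hat G_{m+1}$. Write $\mathbb E_m$ for expectation given the first $m$ samples. Then $\mathbb E_mM_{m+1}=0$.

Let $\mathcal T$ be a linear map from $\mathcal P$ to a Hilbert space, determined by the first $m$ samples. The polynomial $a\mapsto\mathcal T\chi_a$ has $L^2$ norm $|\mathcal T|_{\rm HS}$. Hölder's inequality, hypercontractivity and Lemma A.1 give, on $\{m<\tau\}$,

$$\big(\mathbb E_m\|\mathcal T\hat G_{m+1}\|^q\big)^{1/q}+\big(\mathbb E_m\|\mathcal TM_{m+1}\|^q\big)^{1/q}\le C_q|\mathcal T|_{\rm HS}.\tag{11}$$

We also use Burkholder's inequality $\|\sum Y_i\|_q\le C_q(\sum\|Y_i\|_q^2)^{1/2}$ for Hilbert-valued martingale differences and $q\ge2$. Call a variable *negligible* if, for some $c>0$, each of its $L^q$ norms is $O(d^{-c})$. Polynomially many variables with common such bounds are all $o(1)$ w.o.p.

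Fix a type $\beta$ of degree $j\ge1$ and omit it from the notation. Define $U_0=0$ and

$$U_{m+1}=\alpha_mU_m+\varpi_mN_{m+1},\qquad N_{m+1}=-\mathbf 1_{m<\tau}\sqrt{\frac{\Lambda_\beta}{\kappa_\beta}}\,\frac{\Pi_\beta M_{m+1}}{\rho(f_m)},$$

where

$$\alpha_m=\frac{s_m-\gamma_m\Lambda_\beta\Psi_\beta(x_m)}{s_{m+1}},\qquad\varpi_m=\frac{\gamma_m\sqrt{\Lambda_\beta\kappa_\beta}\,\bar\rho(x_m)}{s_{m+1}}.\tag{12}$$

We have $\alpha_m^2+\varpi_m^2=1$ and $\alpha_0=0$. Hence $U_m=\sum_{i<m}\varpi_{i,m}N_{i+1}$, with deterministic weights $\varpi_{i,m}=\varpi_i\prod_{i<i'<m}\alpha_{i'}$ whose squares sum to one. By (11),

$$\big(\mathbb E_m\|\mathcal TN_{m+1}\|^q\big)^{1/q}\le C_q\,d^{-j/2}|\mathcal T\Pi_\beta|_{\rm HS}.\tag{13}$$

In particular, $\|N_m\|$ and $\|U_m\|$ have bounded moments.

**Lemma 5.5.** *W.o.p., $F_m=(\zeta,U_m)$ is diffuse, uniformly over $m_0\le m\le\tau\wedge d^D$.*

*Proof.* The polynomial $\|\Pi_\beta\chi_a\|^2$ is the sum of the squares of the Hermite basis of $\mathcal H_\beta$. Two terms are independent unless they share a coordinate, and only $O(d^{2j-1})$ pairs do. Thus $\|\Pi_\beta\chi_a\|^2/\dim\mathcal H_\beta-1$ has $L^2$ norm $O(d^{-1/2})$. By Lemma A.1 the same holds at the attacked point. Therefore

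$$\mathbb E_m\|N_{m+1}\|^2=1+o(1)\quad\text{on }\{m<\tau\}.\tag{14}$$

Fix $0\le r<j$, write $[\cdot]=[\cdot]_r$, and let $S_i=\sum_{i'<i}\varpi_{i',m}N_{i'+1}$. Then

$$[U_m][U_m]^\top=\sum_i\varpi_{i,m}^2[N_{i+1}][N_{i+1}]^\top+\sum_i\varpi_{i,m}\big([N_{i+1}][S_i]^\top+[S_i][N_{i+1}]^\top\big).$$

The map $N\mapsto[N][S_i]^\top$ has Hilbert–Schmidt norm at most $Cd^{r/2}\|S_i\|$. By (13) and Burkholder's inequality, the second sum is negligible. The first sum differs from

$$\Sigma=\sum_i\varpi_{i,m}^2\,\mathbb E_i[N_{i+1}][N_{i+1}]^\top$$

by a term of $L^q$ norm at most $C_q\max_i|\varpi_{i,m}|$. This is negligible by Lemma B.2.

For $r=0$, (14) now gives $\|U_m\|^2=1+o(1)$. For $r\ge1$ and a unit vector $v$, the map $N\mapsto[N]^\top v$ has Hilbert–Schmidt norm at most $Cd^{(j-r)/2}$. So (13) gives $|\Sigma|_{\rm op}\le Cd^{-r}$.

Finally, $\langle U_m,\zeta_i\rangle$ is negligible by (13), and polynomials of different types are orthogonal. ∎

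### 5.4 Averaging over the Lower Degrees

Call $h_\nu\in\mathcal Q$ *mixed* if it involves a noise coordinate and is not one of the $w_\beta$ itself. Mixed terms, such as $(z_1^2-1)w_\beta$, can have coefficients of order one in $\Psi(P_x)$, yet (3) ignores them. The next lemma justifies this by the classical averaging argument for slow and fast variables.

Let $\Lambda=\sum_\beta\Lambda_\beta\Pi_\beta$. Lemma A.2 gives $\mathcal K=T\Lambda T^*$ with $T$ close to the identity. Put $\hat f_m=T^{-1}f_m$, so that

$$\hat f_{m+1}=\hat f_m-\gamma_m\Lambda T^*\hat G_{m+1}.\tag{15}$$

**Lemma 5.6.** *W.o.p., $\langle f_m,h_\nu(F_m)\rangle=o(1)$ for all mixed $h_\nu$, uniformly over $m_0\le m<\tau\wedge d^D$.*

*Proof.* Let $\beta=\beta(\nu)$. The polynomial $h_\nu$ involves some $w_{\beta'}$ with $|\beta'|<|\beta|$. It equals $\partial^*\psi$ in that coordinate, for some polynomial $\psi$. By Lemma 5.2(iii) and (iv), it suffices to show that

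$$\mathbf 1_{m<\tau}\big\|\langle\nabla U_{\beta',m},\nabla\Pi_\beta\hat f_m\rangle\big\|$$

is negligible.

Let $\mathsf l=\lceil d^{|\beta|-1/2}\rceil$ and $m'=\max(m-\mathsf l,0)$. Before $\tau$, the increments of $\Pi_\beta\hat f$ have conditional mean $O(\Lambda_\beta)$ and $L^q$ norm $O(\sqrt{\Lambda_\beta})$, by (11), (15) and Lemma A.2. Their sum from $m'$ to $m$ is therefore $O(d^{-1/4})$ in $L^q$. So we may replace $\Pi_\beta\hat f_m$ by $h=\mathbf 1_{m'<\tau}\Pi_\beta\hat f_{m'}$. If $m'=0$, then $h=0$ and we are done.

Otherwise, write

$$U_{\beta',m}=\Big(\prod_{m'\le i<m}\alpha_i\Big)U_{\beta',m'}+\sum_{m'\le i<m}\varpi_{i,m}N_{i+1}.$$

Lemma B.2 gives $\alpha_i^2\le1-c\Lambda_{\beta'}$, so the product is $O(e^{-c\sqrt d})$. By (A.1), the map $N\mapsto\langle\nabla N,\nabla h\rangle$ on $\mathcal H_{\beta'}$ has Hilbert–Schmidt norm at most $Cd^{(|\beta'|-1)/2}\|h\|$. Since $h$ is known at time $m'$, (13) and Burkholder's inequality bound the contribution of the sum by $C_qd^{-1/2}$ in $L^q$. ∎

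### 5.5 Proof of Theorem 3.1

Define

$$\tilde f_m=\sum_\nu\theta_{\nu,m}\Pi_{\beta(\nu)}h_\nu(\zeta)+\sum_\beta s_{\beta,m}U_{\beta,m},\qquad e_m=\hat f_m-\tilde f_m .$$

Let $\bar G_m$ be the same combination as $\tilde f_m$, with coefficients $\Psi_\nu(x_m)$ and $\Psi_\beta(x_m)$. Lemma 5.2(iii), whose proof applies to $\zeta$ alone, gives $\|\tilde f_m-P_{x_m}(F_m)\|=o(1)$.

*The first steps.* We have $|\mathcal K|_{\rm HS}\le Cd^{-1/2}$. By (11), $\|f_{m\wedge\tau}\|$ is negligible for $m\le m_0$. So are $|x_m|$ and $\|\tilde f_m\|$. The convergence in law of $y$ gives $\rho(0)\to\bar\rho(0)$ and $\mathcal R_{\delta'}(0)\to\bar{\mathcal R}_{\delta'}(0)$. Hence w.o.p. $\tau>m_0$, $\|e_{m_0}\|=o(1)$, and the bound in the theorem holds up to time $m_0$.

*The error equation.* Write $\rho_m=\rho(f_m)$ and $\bar\rho_m=\bar\rho(x_m)$. For $m<\tau$, equations (3), (12) and (15) give $e_{m+1}=e_m-\gamma_m\Lambda\mathsf d_{m+1}$, where

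$$\mathsf d_{m+1}=G(f_m)-\bar G_m+\Big(1-\frac{\bar\rho_m}{\rho_m}\Big)(I-\Pi_0)M_{m+1}+\Pi_0M_{m+1}+(T^*-I)\hat G_{m+1}.$$

Work on the events of Lemmas 5.5 and 5.6, with $m_0\le m<\tau\wedge d^D$. From (14), Lemma A.2 and $|\Lambda|_{\rm op}\to0$,

$$\mathbb E_m\mathsf d_{m+1}=G(f_m)-\bar G_m+o(1),\qquad\mathbb E_m\|\Lambda^{1/2}\mathsf d_{m+1}\|^2=\kappa(\rho_m-\bar\rho_m)^2+o(1).\tag{16}$$

The mixed coefficients of $Q_{f_m}-P_{x_m}$ are $o(1)$ by Lemma 5.6, and the $h_\nu(F_m)$ are asymptotically orthonormal. Therefore

$$\langle\Psi(P_{x_m}),Q_{f_m}-P_{x_m}\rangle=\langle\bar G_m,e_m\rangle+o(1).$$

Inequality (10) becomes

$$\langle G(f_m)-\bar G_m,e_m\rangle\ge\tfrac12\bar\gamma\kappa(\rho_m-\bar\rho_m)^2+c\|e_m\|^2-o(1).\tag{17}$$

*Induction on the degree.* For $0\le k\le p$, let $\Pi_{\le k}$ and $\Pi_{>k}$ project onto the indicated degrees, and put

$$\mathcal V^k_m=\|\Lambda^{-1/2}\Pi_{\le k}e_m\|^2,\qquad\Lambda_{(k)}=\min_{|\beta|\le k}\Lambda_\beta .$$

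Then

$$c\sum_{|\beta|=k}\|\Pi_\beta e_m\|^2\le\Lambda_{(k)}\mathcal V_m^k\le\|e_m\|^2.\tag{18}$$

The increment of $\mathcal V^k$ is

$$-2\gamma_m\langle\mathsf d_{m+1},\Pi_{\le k}e_m\rangle+\gamma_m^2\|\Lambda^{1/2}\Pi_{\le k}\mathsf d_{m+1}\|^2.$$

Let $Y_{m+1}$ be this increment minus its conditional mean, multiplied by $\mathbf 1_{m<\tau}$. It has bounded moments, by (11) and the moment bounds on $U_m$. When we combine (16) and (17), the terms in $(\rho_m-\bar\rho_m)^2$ have a nonpositive sum. Using (18), we obtain

$$\mathcal V^k_{m+1}\le(1-c\Lambda_{(k)})\mathcal V_m^k+C\|\Pi_{>k}e_m\|+o(1)+Y_{m+1}.\tag{19}$$

The sum $\Lambda_{(k)}\sum_{m_0\le i<m}(1-c\Lambda_{(k)})^{m-1-i}Y_{i+1}$ has $L^q$ norm $O(\Lambda_{(k)}^{1/2})$, so it is negligible. Iterating (19) and using (18) shows that, w.o.p.,

$$\max_m\sum_{|\beta|=k}\|\Pi_\beta e_m\|^2\le C\max_m\|\Pi_{>k}e_m\|+o(1),$$

where the maxima run over $m_0\le m\le\tau\wedge d^D$. For $k=p$ the first term on the right is zero. Downward induction on $k$ gives $\max_m\|e_m\|=o(1)$.

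*Removing the stopping time.* For all these $m$, Lemma 5.5 and Corollary 5.4 give

$$\|f_m\|\le|x_m|+o(1)<B,\qquad\rho(f_m)\ge\bar\rho(x_m)-o(1)>\rho_- .$$

Hence $\tau>d^D$. The risk estimate follows from Corollary 5.4 and the Lipschitz property of $\mathcal R_{\delta'}$. The last assertion of the theorem follows from Lemmas 5.5 and 5.2(ii). ∎

## References

[1] C. Szegedy et al. Intriguing properties of neural networks. ICLR, 2014.

[2] A. Madry, A. Makelov, L. Schmidt, D. Tsipras, A. Vladu. Towards deep learning models resistant to adversarial attacks. ICLR, 2018.

[3] L. Rice, E. Wong, J. Z. Kolter. Overfitting in adversarially robust deep learning. ICML, 2020.

[4] F. Sabelli. Homogenization of $\ell_2$-adversarial training in high-dimensions: exact dynamics under stochastic gradient descent. arXiv:2607.00207.

[5] A. Javanmard, M. Soltanolkotabi, H. Hassani. Precise tradeoffs in adversarial training for linear regression. COLT, 2020.

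[6] Y. Xing, R. Zhang, G. Cheng. Adversarially robust estimate and risk analysis in linear regression. AISTATS, 2021.

[7] A. Ribeiro, D. Zachariah, F. Bach, T. Schön. Regularization properties of adversarially-trained linear regression. arXiv:2310.10807.

[8] H. Hassani, A. Javanmard. The curse of overparametrization in adversarial training. arXiv:2201.05149.

[9] A. Ribeiro, D. Vävinggren, D. Zachariah, T. Schön, F. Bach. Kernel learning with adversarial features. arXiv:2510.20883.

[10] C.-J. Simon-Gabriel et al. First-order adversarial vulnerability of neural networks and input dimension. ICML, 2019.

[11] E. Dohmatob, A. Bietti. On the (non-)robustness of two-layer neural networks in different learning regimes. Preprint, 2022.

[12] C. Paquette, E. Paquette, B. Adlam, J. Pennington. Homogenization of SGD in high-dimensions. arXiv:2205.07069.

[13] E. Collins-Woodfin, C. Paquette, E. Paquette, I. Seroussi. Hitting the high-dimensional notes. arXiv:2308.08977.

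[14] G. Ben Arous, R. Gheissari, A. Jagannath. High-dimensional limit theorems for SGD. NeurIPS, 2022.

[15] Z. Fan, L. Wang. High-dimensional learning dynamics of multi-pass stochastic gradient descent in multi-index models. arXiv:2601.21093.

[16] B. Ghorbani, S. Mei, T. Misiakiewicz, A. Montanari. Linearized two-layers neural networks in high dimension. Ann. Statist., 2021.

[17] L. Xiao, H. Hu, T. Misiakiewicz, Y. Lu, J. Pennington. Precise learning curves and higher-order scalings for dot-product kernel regression. NeurIPS, 2022.

[18] N. Ghosh, S. Mei, B. Yu. The three stages of learning dynamics in high-dimensional kernel methods. ICLR, 2022.

[19] B. Bordelon, C. Pehlevan. Learning curves for SGD on structured features. ICLR, 2022.

[20] G. Wen, H. Hu, Y. Lu, Z. Fan, T. Misiakiewicz. When does Gaussian equivalence fail and how to fix it. arXiv:2512.03325.

[21] I. Nourdin, G. Peccati. *Normal Approximations with Malliavin Calculus.* Cambridge University Press, 2012.

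[22] I. Nourdin, G. Peccati, G. Reinert. Second order Poincaré inequalities and CLTs on Wiener space. J. Funct. Anal., 2009.

[23] A. Eskenazis, P. Ivanisvili. Dimension independent Bernstein–Markov inequalities in Gauss space. arXiv:1808.01273.

## Appendix A. Preliminaries for the Proofs

### A.1 Gaussian Polynomials

We use three standard facts; see [21].

*Hypercontractivity.* A Gaussian polynomial $H$ of degree at most $j$ satisfies $\|H\|_q\le(q-1)^{j/2}\|H\|_2$ for $q\ge2$. By Minkowski's inequality this extends to Hilbert-valued $H$.

*The fourth moment theorem* (Nualart–Peccati; Peccati–Tudor). Let $h$ belong to the $j$-th Wiener chaos, with $\|h\|\to1$. Then $\mathbb Eh^4\to3$ if and only if $|[h]_r^\top[h]_r|_{\rm HS}\to0$ for $1\le r<j$. This is equivalent to $|[h]_r|_{\rm op}\to0$ for those $r$. A vector of such polynomials whose covariance tends to the identity converges in law to a standard Gaussian.

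*The product formula.* The product of chaos elements of orders $j,j'$ is a linear combination, over $0\le r\le j\wedge j'$, of the chaos elements of order $j+j'-2r$ given by their $r$-fold contractions. The coefficients do not depend on $d$. Applied to the derivatives of $h,h'$ of orders $j,j'$, it gives

$$\langle\nabla_lh,\nabla_lh'\rangle=\sum_{r=1}^{j\wedge j'}\Gamma_r,\qquad\|\Gamma_r\|\le C\big|[h]_r^\top\mathsf P_l[h']_r\big|_{\rm HS}.\tag{A.1}$$

Here $\mathsf P_l$ projects the first tensor index onto the $l$-th eigenspace. The term $\Gamma_r$ is constant if $r=j=j'$, and centered otherwise. Applied to the entries of the squared Hessian in whitened coordinates, as in [22], the formula gives

$$\mathbb E|\nabla^2h|_{\rm op}^4\le C\sum_{r=1}^{j-1}\big|[h]_r^\top[h]_r\big|_{\rm HS}^2.\tag{A.2}$$

The derivative bound in the next lemma is the vector-valued form of [23, Proposition 5]. Its rotation argument goes back to Maurey and Pisier.

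**Lemma A.1.** *Let $H$ be a polynomial of degree at most $k$ with values in a finite-dimensional normed space, and let $q\ge1$. Let $\mathfrak m_q$ be the $L^q$ norm of a standard normal, and put $\mathsf M=k/(\mathfrak m_q\min_l\sqrt{\lambda_l})$. Then*

$$\big\||\nabla^jH|_{\rm op}\big\|_q\le\mathsf M^j\|H\|_q,\qquad\Big\|\max_{|\Delta|\le\delta}|H(a+\Delta)-H(a)|\Big\|_q\le(e^{\mathsf M\delta}-1)\|H\|_q.$$

*Moreover, there is $c>0$ such that every $h\in\mathcal P$ satisfies*

$$\mathbb P\Big(\min_{|\Delta|\le\delta}|h(a+\Delta)|\ge c\|h\|\Big)\ge c .$$

*Proof.* By a change of variables, assume $K=I$. Let $\tilde a$ be an independent copy of $a$. The map $t\mapsto H(a\cos t+\tilde a\sin t)$ is an $L^q$-valued trigonometric polynomial of degree at most $k$, and its norm is constant. Bernstein's inequality, which extends to Banach spaces by duality, gives $\|\nabla H(a)\tilde a\|_q\le k\|H\|_q$.

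Given $a$, a norming functional shows that the $L^q$ norm in $\tilde a$ is at least $\mathfrak m_q|\nabla H(a)|_{\rm op}$. This proves the first bound for $j=1$. Iteration gives all $j$, and Taylor's formula gives the second bound.

Since $\mathfrak m_q\to\infty$, we can fix $q\ge2$ with $e^{\mathsf M\delta}\le3/2$ for $k=p$. Then $h_*=\min_\Delta|h(a+\Delta)|$ satisfies

$$\|h_*\|_q\ge\tfrac12\|h\|_q\ge\tfrac12\|h\|,\qquad\|h_*\|_{2q}\le\|h\|_{2q}\le C\|h\|.$$

Apply the Paley–Zygmund inequality to $h_*^q$. ∎

### A.2 The Kernel is Nearly Diagonal

**Lemma A.2.** *We have $\mathcal K=T\Lambda T^*$, where $|T-I|_{\rm op}\to0$ and $|\Lambda^{1/2}T^*\Lambda^{-1/2}-I|_{\rm op}\to0$.*

*Proof.* Let $\Phi_0$ be obtained from $\Phi$ by replacing $a^{\otimes j}$ with its Wick power ${:}a^{\otimes j}{:}$, its projection onto the $j$-th chaos. Expanding in the Hermite basis shows that the kernel operator of $\Phi_0$ is $\Lambda$.

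The difference $a^{\otimes j}-{:}a^{\otimes j}{:}$ is a fixed linear combination of the symmetrizations of ${:}a^{\otimes(j-2i)}{:}\otimes K^{\otimes i}$ with $i\ge1$. Also $|K^{\otimes i}|_{\rm HS}\le Cd^{i/2}$. Hence $\Phi=(I+E)\Phi_0$, where the block of $E$ from degree $j-2i$ to degree $j$ has norm $O(d^{-i/2})$ if $j>2i$, and $O(d^{1/4-i/2})$ if $j=2i$. It follows that $\Lambda^{-1/2}\mathcal K\Lambda^{-1/2}=I+o(1)$ in operator norm.

Take the block Cholesky factorization $\mathsf C\mathsf C^*$ of this operator with respect to the $p+1$ degrees. Then $\mathsf C=I+o(1)$, and $\Pi_\beta\mathsf C\Pi_{\beta'}=0$ unless $|\beta|\ge|\beta'|$. For such pairs, $\Lambda_\beta\le C\Lambda_{\beta'}$. So $T=\Lambda^{1/2}\mathsf C\Lambda^{-1/2}$ has the stated properties. ∎

## Appendix B. Analysis of the Deterministic Recursion

We write $x_{\le k}$ and $x_{>k}$ for the parts of a state in the indicated degrees.

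**Lemma B.1.** *The function $\bar\rho$ is continuous and positive, $\|\Psi\|\le C\bar\rho$, and $\bar{\mathcal R}(x)\ge c|x|-C$. On $\{s\ne0\}$, $\bar{\mathcal R}$ is $C^1$ with partial derivatives $\Psi_\nu,\Psi_\beta$.*

*Proof.* Continuity follows from dominated convergence, and the bound on $\Psi$ from Cauchy–Schwarz. Positivity is clear for logistic loss. For least squares, $\bar\rho=0$ forces $\eta=0$. If $\delta>0$, it also forces $P$, and hence $g$, to be constant. Assumption 3 excludes this.

For least squares, $\bar\rho\ge|x|-\|y\|$. For logistic loss, $\bar{\mathcal R}\ge\mathbb E[\min(g,1-g)|P_x|]\ge c|x|$ by equivalence of norms in finite dimension.

Let $s_\beta\ne0$ and $\delta>0$. The functions $M_\pm(Z)=\max_{u\in\mathcal E_\delta}\pm P_x(Z+u)$ are locally Lipschitz. At a point of differentiability, every maximizer $u$ satisfies $\pm\nabla P_x(Z+u)=\nabla M_\pm(Z)$, and this vector is nonzero. By the first-order condition, $u$ maximizes $\langle\nabla M_\pm(Z),\cdot\rangle$ over the ellipsoid, so it is unique.

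For least squares, a tie $M_+-y=M_-+y$ has probability zero, because $M_+-M_-$ is affine in $w_\beta$ with slope $2s_\beta$. Thus $u^*$ is almost surely unique, which is also true when $\delta=0$. Danskin's theorem and dominated convergence give differentiability, and a differentiable convex function is $C^1$. ∎

**Lemma B.2.** *For large $d$ and all $m$, we have $|x_m|\le C$, $c\le\bar\rho(x_m)\le C$ and $s_{\beta,m}^2\ge c\min(m\Lambda_\beta,1)$. The weights defined from (12) satisfy $\varpi_m^2\ge c\Lambda_\beta$, and $\max_i\varpi_{i,m}^2\le Cd^{-1/4}$ for $m\ge m_0$.*

*Proof.* We bound $x_m$ by downward induction on the degree. Suppose $x_{>k}$ stays bounded. Let $\mathcal V$ be the sum of the squared coordinates of degree at most $k$, each divided by its $\Lambda_\beta$. By (3), the increment of $\mathcal V$ is at most

$$-2\gamma_m\langle\Psi,x_{\le k}\rangle+\gamma_m^2(\kappa+o(1))\bar\rho(x)^2 .$$

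For logistic loss, $\bar\rho\le1$ and $\langle\Psi,x_{\le k}\rangle\ge\bar{\mathcal R}(x)-\bar{\mathcal R}(x_{>k})$. For least squares, $\bar\gamma\kappa<2$, and (7) gives

$$\langle\Psi,x_{\le k}\rangle\ge\bar\rho(x)^2-\bar\rho(x)\,\bar\rho(x_{>k}).\tag{B.1}$$

In both cases the increment is bounded above, and it is negative when $|x_{\le k}|$ exceeds a constant. Since $\Lambda_{(k)}\mathcal V\le|x_{\le k}|^2$, the quantity $\Lambda_{(k)}\mathcal V$ stays bounded. This bounds the coordinates of degree $k$. The bounds on $\bar\rho$ follow from Lemma B.1.

Fix $\beta$. We have $s_{m+1}^2\ge s_m^2+\Lambda_\beta(c-Cs_m)$. So $s_m^2$ grows by a multiple of $\Lambda_\beta$ while $s_m$ is below a constant, and it never falls by more than $C\Lambda_\beta$ in one step. This gives the lower bound on $s_m$. Consequently

$$c\Lambda_\beta\le\varpi_i^2\le C/\min(i+1,\Lambda_\beta^{-1}),$$

which handles $i\ge m_0-1$. For smaller $i$, telescoping and $s_{i'}\ge c\sqrt{\Lambda_\beta}$ give

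$$|\varpi_{i,m}|\le|\varpi_{i,m_0}|\le\frac{C\sqrt{\Lambda_\beta}}{s_{m_0}}\prod_{i<i'<m_0}\Big(1+\frac{C\Lambda_\beta}{s_{i'}}\Big)\le\frac{C}{\sqrt{m_0}}\big(1+Cd^{-1/2}\big)^{m_0}.$$

The last factor is bounded. ∎

**Proof of Theorem 3.2.** Apply Lemma 5.1 in both directions, with the weights used in Corollary 5.4. On bounded sets of states this gives

$$\langle\Psi(x)-\Psi(x'),x-x'\rangle\ge\tfrac12\gamma\kappa\big(\bar\rho(x)-\bar\rho(x')\big)^2+c|x-x'|^2.\tag{B.2}$$

*Step 1: balanced states.* Fix $0\le k\le p$ and a value $\xi$ of $x_{>k}$. If $k=0$, assume that some $s$-coordinate of $\xi$ is nonzero. We show that exactly one state $x^*(\xi)$ has $x_{>k}=\xi$ and is balanced in degrees $\le k$.

For $\mathsf t>0$, consider the function of $x_{\le k}$

$$\bar{\mathcal R}(x)-\mathsf t\sum_{1\le|\beta|\le k}\kappa_\beta\log s_\beta .\tag{B.3}$$

It is strictly convex and coercive, and its minimizer $x_{\mathsf t}$ is continuous in $\mathsf t$. That minimizer is balanced if $\mathsf t=\frac\gamma2\bar\rho(x_{\mathsf t})^2$.

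As $\mathsf t\to0$, $x_{\mathsf t}$ stays bounded, so the right side exceeds $\mathsf t$. For large $\mathsf t$ the right side is smaller than $\mathsf t$. For logistic loss this holds because $\bar\rho\le1$. For least squares, stationarity and (B.1) give $\bar\rho^2\le\kappa\mathsf t+C\bar\rho$, and $\gamma\kappa<2$. The intermediate value theorem gives existence.

Let $\mathsf b(x)$ be the gradient of $\bar{\mathcal R}$ in degrees $\le k$, with $\gamma\kappa_\beta\bar\rho^2/(2s_\beta)$ subtracted from each $s_\beta$-component. For $s,s'>0$,

$$(\rho^2/s-\rho'^2/s')(s-s')\le(\rho-\rho')^2 .$$

With (B.2), this shows that distinct states with the same $\xi$ satisfy

$$\langle\mathsf b(x)-\mathsf b(x'),x-x'\rangle>0.\tag{B.4}$$

Balanced states are the zeros of $\mathsf b$, so uniqueness follows.

*Step 2: fast degrees become balanced.* Suppose that $m\Lambda_{(k)}\to\infty$ and $(x_m)_{>k}\to\xi$, with $\xi$ as in Step 1. We claim that $x_m\to x^*=x^*(\xi)$.

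Choose $\mathsf l\le m$ with $\Lambda_{(k)}^{-1}\ll\mathsf l\ll d^{k+1}$. In each step, $\theta_\nu$ and $s_\beta^2$ change by at most a constant times their rate $\Lambda_\beta$. Hence $x_{>k}\to\xi$ uniformly on $[m-\mathsf l,m]$.

In degrees $\le k$, one step of (3) started at $x^*$ fixes $\theta^*_\nu$ and moves $s^*_\beta$ by $O(\Lambda_\beta^2)$. The update of $s_\beta$ is the Euclidean norm of a vector in $\mathbb R^2$, so

$$\begin{aligned}(s_{\beta,i+1}-s_\beta^*)^2\le{}&\big(s_{\beta,i}-s_\beta^*-\gamma\Lambda_\beta(\Psi_\beta(x_i)-\Psi_\beta(x^*))\big)^2\\&+\gamma^2\Lambda_\beta\kappa_\beta\big(\bar\rho(x_i)-\bar\rho(x^*)\big)^2+O(\Lambda_\beta^2).\end{aligned}$$

For $j\le k$, define $\mathcal V^j_i$ as in Section 5.5 with $x_i-x^*$ in place of $e_i$. By (B.2),

$$\mathcal V^j_{i+1}\le(1-c\Lambda_{(j)})\mathcal V_i^j+C|(x_i-x^*)_{>j}|+o(1).$$

Taking $j=k$ shows that the error in degree $k$ vanishes uniformly on $[m-\mathsf l/2,m]$. Repeat for $j=k-1,\dots,0$, halving the window each time. This proves the claim. Part (a) is the case $\xi=0$.

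*Step 3: transitions.* On the time scale $t=m/d^k$, the degrees above $k$ vanish. The interpolated degree-$k$ quantities $\theta_\nu$ and $s_\beta^2$ are uniformly Lipschitz in $t$, so they converge locally uniformly along subsequences. By Lemma B.2, every limit has $s_\beta(t)>0$ for $t>0$.

Step 2, applied with $k-1$, shows that the lower degrees converge to their balanced values for each $t>0$. Lemma B.1 and bounded convergence then turn (3) into the integral form of (5).

For two solutions, consider the sum of the squared differences of their degree-$k$ coordinates, each divided by its $r_\beta$. The lower-degree components of $\mathsf b$ vanish, so its derivative is $-2\gamma\langle\mathsf b(x)-\mathsf b(x'),x-x'\rangle$. This is nonpositive by (B.4), and the sum tends to zero as $t\downarrow0$. The solution is therefore unique, and the whole sequence converges. ∎

## Appendix C. Analysis of Least Squares

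**Proof of Proposition 4.1.** The map $(Z,\epsilon)\mapsto-(Z,\epsilon)$ preserves the law and negates $y$. If $P_x$ is odd and $s\ne0$, it also negates the unique attack and the attacked residual. So $\Psi(P_x)$ is odd. The same is true at $x=0$, and by induction every $P_{x_m}$ is odd.

An odd nonlinear $h_\nu$ has $|\beta(\nu)|\ge3$, so its coefficient is $O(m/d^3)$. For a linear form, $\bar A_P=|P-y|+\delta\mathsf N$ and $P-y\sim\mathcal N(0,\sigma^2)$. Both formulas follow. ∎

**Proof of Theorem 4.2.** Here $n=1$, $\omega_j=j$ and $\kappa_j=b_j$. A component orthogonal to $X^\star$ only increases the risk of a linear predictor, so $R_{\rm lin}=\min_\theta\bar{\mathcal R}(\theta z)$. The right derivative at $\theta=0$ is $-1+c_0\delta\sqrt{1+\eta^2}<0$. Hence the minimizer $\theta_*$ is positive.

*Small learning rates.* The state $x^{(k)}$ minimizes (B.3) with $\mathsf t=\gamma R_k$. By (B.1), $R_k$ and $x^{(k)}$ stay bounded as $\gamma\downarrow0$, so $\mathsf t\to0$. Comparing with fixed states in (B.3) shows that $R_k$ tends to the minimum of $\bar{\mathcal R}$ over states of degree at most $k$.

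For $k\le2$, Proposition 4.1 and Theorem 3.2 show that $x^{(k)}$ is a linear form $\theta z+s_1w_1+s_2w_2$. By strict convexity it tends to $\theta_*z$. Near that point, $\bar{\mathcal R}$ is smooth in $(\theta,s_1^2,s_2^2)$ and strongly convex in $\theta$, with $\partial\bar{\mathcal R}/\partial(s_j^2)\ge\frac12$. Equation (4) reads

$$\partial_\theta\bar{\mathcal R}=0,\qquad s_j^2\,\frac{\partial\bar{\mathcal R}}{\partial(s_j^2)}=\frac\gamma2b_jR_k\quad(j\le k).$$

So $s_j^2=O(\gamma)$ and $\theta-\theta_*=O(\gamma)$. A first-order Taylor expansion gives the formula for $R_1$ and $R_2$.

*The cubic direction.* It remains to show that the derivative of $\bar{\mathcal R}$ at $\theta_*z$ in the direction $z^3-3z$ is nonzero. Put

$$e=\theta_*z-y,\qquad\sigma^2=\mathbb Ee^2,\qquad S=\operatorname{sign}e,\qquad t=\frac{1-\theta_*}{\delta\sigma}.$$

The correlation between $z$ and $e$ is $-\delta t$. The almost surely unique attack shifts $z$ by $\delta S$, so the derivative in a direction $h$ is

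$$\mathsf D(h)=\mathbb E\big[(e+\delta\theta_*S)\,h(z+\delta S)\big].$$

Gaussian integration gives

$$\mathbb E[ez]=-\sigma\delta t,\qquad\mathbb E[Sz]=-c_0\delta t,\qquad\mathbb E|e|=c_0\sigma,$$

$$\mathbb E[|e|(z^2-1)]=c_0\sigma\delta^2t^2,\qquad\mathbb E[S(z^3-3z)]=c_0\delta^3t^3.$$

The optimality condition $\mathsf D(z)=0$ becomes

$$\sigma(t-c_0)=\delta\theta_*(1-c_0t).$$

Since $c_0<1$, it forces $c_0<t<1/c_0$. For $h=z^3-3z$ we have $h(z+\delta S)=h(z)+3\delta S(z^2-1)+3\delta^2z+\delta^3S$, and so

$$\mathsf D(h)/\delta^3=\sigma(3c_0t^2-3t+c_0)+\delta\theta_*(c_0t^3-3c_0t+1).$$

Eliminating $\theta_*$ yields

$$\frac{(1-c_0t)\,\mathsf D(h)}{\sigma\delta^3}=t\,\Theta(c_0t),\qquad\Theta(v)=\frac\pi2v^3-4v^2+3v-2+\frac4\pi .$$

Here $c_0t\in(2/\pi,1)$. The derivative $\Theta'$ is convex, with $\Theta'(2/\pi)=3-10/\pi<0$ and $\Theta'(1)=3\pi/2-5<0$. So $\Theta$ decreases on this interval. Also

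$$\Theta(2/\pi)=(1-2/\pi)(6/\pi-2)<0 .$$

Hence $\mathsf D(h)<0$, and the minimum of $\bar{\mathcal R}$ in degree three is strictly below $R_{\rm lin}$. ∎
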